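\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Problem}{\bf Problem}[section]
\newtheorem{Definition}{\bf Definition}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{\LARGE The Minimal Order of Smooth Diffusive Distributed Observers
for Chaotic Leaders over Directed Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns distributed observers for a nonlinear leader over jointly
connected directed switching networks, with linear diffusive coupling of a given
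scalar gain. Observers that copy the leader require it to expand more slowly than
the consensus rate $\gamma$ of the network. We show that this restriction can be
traded for observer order. For a $C^\infty$ leader on a compact invariant set with
topological entropy $h>0$, the minimal order is exactly $\lfloor h/\gamma\rfloor+3$
among time-invariant observers with $C^1$ dynamics, continuous output and bounded
leader message that are globally convergent and uniformly exponentially stable.
The minimal observer is initialized at the leader by a generally discontinuous
rule. We therefore also construct, for every globally Lipschitz leader, an explicit
time-periodic observer of higher order that converges at any prescribed exponential
rate and has a linear gain from measurement errors. Both designs use a lower bound
on $\gamma$. Combined with adaptive control, they give leader-following consensus
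for a class of uncertain higher-order nonlinear followers, provided that the leader
is bounded or the disturbance maps have polynomially bounded gradients.
\end{abstract}

\section{Introduction}\label{Introduction}
The distributed observer is a standard tool for leader-following control. Each
follower runs a model of the leader and corrects it by the differences between its
own estimate and those of its neighbors. Once the estimates converge, every
follower is left with a local tracking problem. The reach of the method is thus
decided by one question: which leaders can be observed over a given network? The
question is most delicate for jointly connected switching networks, which may be
disconnected at every instant.

For linear leaders without exponentially growing modes, every positive coupling
gain works over such networks \cite{SH}. The adaptive distributed observer of
\cite{CH} also transmits the leader's system matrix. Liu and Huang \cite{LH} proved
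its exponential convergence over directed networks for a neutrally stable leader,
and used this to achieve consensus of uncertain higher-order nonlinear followers.
Neutral stability was relaxed in \cite{TLH1}. Recently, exponentially unstable
linear leaders were admitted in \cite{CLH}, for undirected follower graphs and
below a threshold determined by the network. For nonlinear leaders, the designs in
\cite{IMC,TLH2} use a static network and strong coupling, while the global
exponential result of \cite{Yang} for switching networks needs a Lipschitz constant
that is small relative to the network parameters. A threshold of this kind is
familiar in synchronization theory \cite{PC,LAJ}: the contraction supplied by the
network has to exceed the largest Lyapunov exponent. On a jointly connected
network, raising the gain need not help, since the contraction rate may stay
bounded as the gain tends to infinity.

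Our starting point is a feature of the observer in \cite{CH,LH}. The message sent
by the leader is longer than its state, and the components of the message are
recovered in cascade. We ask what can be achieved when the message and its
dynamics are designed freely, while the coupling stays linear and diffusive and
its gain is fixed. Let $\gamma$ be the rate at which single integrators converge
over the network. Our results are as follows. First, a $C^\infty$ leader on a
compact invariant set can be observed over every jointly connected directed network
and for every positive gain, whatever its Lyapunov exponents. Second, the price can
be determined exactly. If the leader has topological entropy $h>0$, the minimal
order of a smooth time-invariant observer, in the sense of Definition \ref{DefObs},
is
\[
\lfloor h/\gamma\rfloor+3 .
\]
Third, since the minimal observer is not claimed to be robust to errors in
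measuring the leader, we give an explicit robust observer whose order is also
$O(1/\gamma)$ as $\gamma\to0$. It is periodic in time, applies to every globally
Lipschitz leader, and attains any prescribed convergence rate. In particular, it
covers every known linear leader whose state is available to its children, with no
threshold on the instability. Finally, we solve the consensus problem of \cite{LH}
for these leaders, under a growth condition on the disturbance maps when the leader
is unbounded.

Several ingredients come from other areas. Entropy is known to govern the bit rate
needed for state estimation and synchronization over a digital channel
\cite{SKH,Savkin,LM}. Here nothing is quantized, and entropy fixes a dimension
instead. The trade-off between dimension and Lipschitz constant under a change of
metric is studied in \cite{RR}. We use Assouad's embedding \cite{Assouad}, symbolic
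extensions of smooth maps \cite{Buzzi,BFF}, Ruelle's inequality \cite{Ruelle}, and
the realization of shifts and iterated maps by differential equations
\cite{Moore,Branicky}. We also note that unstable linear systems can be estimated
over time-varying graphs if diffusive coupling is abandoned in favor of selecting
the freshest message \cite{Mitra}. Our lower bound does not apply to such protocols.

Section \ref{PF} states the problems and the assumptions. Section \ref{Observer}
prepares three lemmas, and Section \ref{MR} contains the main results. Section
\ref{Example} works out an example, and Section \ref{Conclusion} concludes. The
facts about entropy that we need are collected in Appendix A.

{\bf Notation.} $\col(\cdot)$ stacks vectors, $\otimes$ is the Kronecker product,
and $\mathbf{1}_m\in\R^m$ is the vector of ones. $\|\cdot\|$ is the Euclidean norm
or the matrix norm it induces. Inequalities between vectors are entrywise, and
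$\sgn(0)=0$. We identify $\mathbb{C}$ with $\R^2$ and write $\jmath=\sqrt{-1}$. The
switching signal $\sigma(t)$ is piecewise constant, takes finitely many values, and
has switching instants $0=t_0<t_1<\cdots$ with a positive dwell time.

\section{Problem Formulation}\label{PF}
As in \cite{LH}, the followers are
\begin{equation}\label{follower}
\begin{split}
\dot x_{li}&=x_{(l+1)i},\quad l=1,\dots,r-1,\\
\dot x_{ri}&=f_i^T(x_i,t)\theta_i+d_i(w)+u_i,\quad i=1,\dots,N,
\end{split}
\end{equation}
with state $x_i=\col(x_{1i},\dots,x_{ri})$ and scalar input $u_i$. The constant
vector $\theta_i$ is unknown and arbitrary. The known function $f_i$ is continuous,
and locally Lipschitz in $x_i$ uniformly in $t$. The known function $d_i$ is $C^1$.
The reference $x_0\in\R^r$ and the signal $w$ come from a nonlinear leader
\begin{equation}\label{leader}
\dot v=g(v),\qquad v=\col(x_0,w)\in\R^q,\qquad v(0)\in K,
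\end{equation}
where $g$ is locally Lipschitz with flow $\varphi_t$, and $K$ is a nonempty forward
invariant set. Both $g$ and $K$ are known.

The network is a digraph $\bar{\mathcal G}_{\sigma(t)}$ on the nodes $0,1,\dots,N$,
where node $0$ is the leader. Its weights satisfy $\bar a_{ij}(t)\ge0$ and
$\bar a_{ii}(t)=0$, and $\bar a_{ij}(t)>0$ exactly when follower $i$ hears node $j$
at time $t$. The matrix $H_{\sigma(t)}\in\R^{N\times N}$ has diagonal entries
$\sum_{j=0}^N\bar a_{ij}(t)$ and off-diagonal entries $-\bar a_{ij}(t)$.

For a given gain $\mu>0$, we consider observers of the form
\begin{equation}\label{obs}
\begin{split}
\dot\eta_i&=F(t,\eta_i)+\mu\sum_{j=0}^N\bar a_{ij}(t)(\eta_j-\eta_i),\\
\hat v_i&=D(t,\eta_i),\quad i=1,\dots,N,
\end{split}
\end{equation}
where $\eta_i\in\R^n$. The leader's message is a solution $\eta_0(t)=\psi_t(z)$ of
$\dot\eta_0=F(t,\eta_0)$, with $\eta_0(0)=z$ in a set $Z\subset\R^n$ and
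$D(0,z)=v(0)$. Put $\tilde\eta=\col(\eta_1-\eta_0,\dots,\eta_N-\eta_0)$.

\begin{Definition}\label{DefObs}
Let $F$ and $D$ be continuous and $P$-periodic in $t$ for some $P>0$, let $F$ be
locally Lipschitz in $\eta$, and let $Z$ be compact if $K$ is compact. We call
$(F,D,Z)$ a distributed observer of order $n$ if the following hold.
\begin{itemize}
\item[(O1)] For $z\in Z$ and $t\ge0$, $\psi_t(z)$ exists and
$D(t,\psi_t(z))=\varphi_t(D(0,z))$. Moreover, $\psi_P(Z)\subset Z$ and $D(0,Z)=K$.
\item[(O2)] For every $z\in Z$ and all $\eta_i(0)$, the solution of \eqref{obs}
exists for $t\ge0$, and $\tilde\eta(t)\to0$ and $\hat v_i(t)-v(t)\to0$.
\item[(O3)] There are $C,c>0$ and $\delta\in(0,\infty]$ such that, for all $z\in Z$
and $s\ge0$, every solution starting at time $s$ with $\|\tilde\eta(s)\|<\delta$
satisfies $\|\tilde\eta(t)\|\le Ce^{-c(t-s)}\|\tilde\eta(s)\|$ for $t\ge s$.
\end{itemize}
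The observer is smooth if $F$ is $C^1$, and time-invariant if $F$ and $D$ do not
depend on $t$.
\end{Definition}

\begin{Remark}
The usual choice is the copy observer $F=g$, $D(t,\eta)=\eta$, $Z=K$. For
$g(v)=Sv$, the adaptive distributed observer of \cite{CH,LH} with equal gains also
has the form \eqref{obs}, with $\eta=(\hat S,\hat v)$, $F=(0,\hat S\hat v)$ and
$Z=\{S\}\times K$.
\end{Remark}

\begin{Problem}\label{P1}
Given \eqref{leader}, $\bar{\mathcal G}_{\sigma(t)}$ and $\mu$, decide whether a
smooth distributed observer exists, and find its minimal order.
\end{Problem}

\begin{Problem}\label{P2}
Suppose that the components of $x_0$ satisfy $\dot x_{l0}=x_{(l+1)0}$ for $l<r$.
Find a control law that uses the network only through \eqref{obs} such that, for
all $v(0)\in K$ and all initial states of the followers and their controllers, the
closed-loop solution exists for $t\ge0$ and $x_i(t)-x_0(t)\to0$.
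\end{Problem}

We always impose the first assumption below, together with one of the other two.

\begin{Assumption}\label{AssNet}
There is a subsequence $\{t_{i_k}\}$ of the switching instants, with bounded gaps,
such that every node is reachable from node $0$ in the union of the graphs active
on $[t_{i_k},t_{i_{k+1}})$, for each $k$.
\end{Assumption}

\begin{Assumption}\label{AssSmooth}
$g$ is $C^\infty$, $K$ is compact, and $\varphi_t(K)=K$ for all $t\in\R$.
\end{Assumption}

\begin{Assumption}\label{AssLip}
$g$ is globally Lipschitz with constant $L>0$.
\end{Assumption}

\begin{Remark}\label{RemRate}
Let $\Phi(t,s)$ be the transition matrix of $\dot y=-\mu H_{\sigma(t)}y$. For
$t\ge s$, it is nonnegative with row sums at most one. We define the consensus rate
\begin{equation}\label{gamma}
\gamma=\sup\Big\{a:\ \sup_{t\ge s\ge0}e^{a(t-s)}\|\Phi(t,s)\|<\infty\Big\}.
\end{equation}
It is finite because $H_{\sigma(t)}$ is bounded. Under Assumption \ref{AssNet}, it
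is positive for every $\mu>0$, by Lemma 2 of \cite{SH}.
\end{Remark}

\begin{Remark}\label{RemLip}
Under Assumption \ref{AssSmooth}, $h$ denotes the topological entropy of
$\varphi_1$ on $K$, which is finite. Assumption \ref{AssLip} allows $K=\R^q$. It is
no restriction when $K$ is compact, since $g|_K$ has a globally Lipschitz extension
with the same forward trajectories in $K$. Leader parameters that the followers do
not know can be appended to $v$ as constant states, as long as the enlarged system
meets the assumption in use.
\end{Remark}

\section{Dominated Distributed Observers}\label{Observer}
All our observers are built from the following class of vector fields.

\begin{Definition}
Let $F(t,\eta)$ be continuous, $P$-periodic in $t$, and globally Lipschitz in
$\eta$ uniformly in $t$. We call $F$ dominated if there is a continuous
$P$-periodic matrix $G(t)$ with nonnegative entries such that
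\begin{equation}\label{dom}
\sgn(\xi_l-\xi_l')\big(F_l(t,\xi)-F_l(t,\xi')\big)
\le\sum_{k=1}^nG_{lk}(t)|\xi_k-\xi_k'|
\end{equation}
for all $t$, $l$ and $\xi,\xi'\in\R^n$, and the transition matrix $\Gamma$ of
$\dot y=G(t)y$ satisfies
\[
\varepsilon:=P^{-1}\ln\|\Gamma(P,0)\|<\gamma .
\]
\end{Definition}

\begin{Lemma}\label{LemDom}
Let Assumption \ref{AssNet} hold, let $F$ be dominated, and let
$0<c<\gamma-\varepsilon$. Add a locally integrable input $\nu_i$ to the equation of
$\eta_i$ in \eqref{obs}, and put $\nu=\col(\nu_1,\dots,\nu_N)$. There is $C$ such
that, for every solution $\eta_0$ of $\dot\eta_0=F(t,\eta_0)$ and all $t\ge s\ge0$,
\begin{equation}\label{ISS}
\|\tilde\eta(t)\|\le Ce^{-c(t-s)}\|\tilde\eta(s)\|
+C\int_s^te^{-c(t-\tau)}\|\nu(\tau)\|\,d\tau .
\end{equation}
\end{Lemma}
\begin{Proof}
Let $y$ and $|\nu|$ be the vectors of absolute values of the entries of
$\tilde\eta$ and $\nu$. An absolutely continuous scalar function $e$ satisfies
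$\frac{d}{dt}|e|=\sgn(e)\dot e$ almost everywhere. Hence \eqref{dom} and
$\bar a_{ij}\ge0$ give
\[
\dot y\le\big(I_N\otimes G(t)-\mu H_{\sigma(t)}\otimes I_n\big)y+|\nu|
\]
almost everywhere. The matrix on the right has the transition matrix
$\Phi\otimes\Gamma$, whose entries are nonnegative. By variation of constants,
\[
0\le y(t)\le(\Phi\otimes\Gamma)(t,s)\,y(s)
+\int_s^t(\Phi\otimes\Gamma)(t,\tau)\,|\nu(\tau)|\,d\tau .
\]
Periodicity gives $\|\Gamma(t,s)\|\le C_1e^{\varepsilon(t-s)}$, and \eqref{gamma}
gives $\|\Phi(t,s)\|\le C_2e^{-(c+\varepsilon)(t-s)}$. Taking norms proves
\eqref{ISS}.
\end{Proof}

The next lemma removes the dependence on time at the cost of a single state.

\begin{Lemma}\label{LemClock}
Let Assumption \ref{AssNet} hold, and let $(F,D,Z)$ be a continuous $P$-periodic
triple of order $n$ satisfying (O1), with $Z$ compact. Suppose that $F$ is
dominated, bounded, and globally Lipschitz in $(t,\eta)$. Then there is a
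time-invariant distributed observer $(\bar F,\bar D,\bar Z)$ of order $n+1$, with
$\delta=\infty$ in (O3). If $F$ is $C^\infty$, so is $\bar F$. If $D$ is locally
Lipschitz, so is $\bar D$.
\end{Lemma}
\begin{Proof}
Write $\eta=(x,y)\in\R^{n-1}\times\R$, $F=(F_x,F_y)$, and $\omega=2\pi/P$. We store
$y$ and the time in the modulus and the argument of one complex variable
$\zeta=\rho e^{\jmath\omega\tau}$. Let $R>0$, and let $\beta=\beta(\rho)\in[0,1]$ be
a $C^\infty$ function equal to $0$ for $\rho\le R/4$ and to $1$ for $\rho\ge R/2$.
Define
\[
\bar F(x,\zeta)=\big(\beta F_x,\ \jmath\omega\zeta+\beta e^{\jmath\omega\tau}F_y\big),
\qquad \bar D(x,\zeta)=\beta D,
\]
where $F_x$, $F_y$ and $D$ are evaluated at $(\tau,x,\rho-R)$. These maps are well
defined by periodicity, and they have the stated regularity. Let
$\bar Z=\{(x,R+y):(x,y)\in Z\}$.

For the analysis, put $\zeta_i=(R+y_i+\jmath\xi_i)e^{\jmath\omega t}$ for
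$i=0,\dots,N$. This change of variables is an affine isometry common to all nodes,
so it preserves the coupling terms and the norm of the error. In the variables
$(x,y,\xi)$, the vector field becomes
\[
F^R=\beta\cdot\big(F_x,\ F_y\cos\vartheta,\ F_y\sin\vartheta\big)
\big|_{(t+\vartheta/\omega,\,x,\,\rho-R)},\qquad
\rho e^{\jmath\vartheta}=R+y+\jmath\xi .
\]
We compare it with $F^\infty=(F(t,x,y),0)$, which is dominated with the matrix
$\mathrm{diag}(G,0)$. Let $C$ and $c$ be the constants of Lemma \ref{LemDom} for
$F^\infty$. They do not depend on $R$.

If $b>0$ bounds $\|F\|$, then $\|F^R-F^\infty\|\le2b$ everywhere. If $|y|\le R/2$,
then $\beta=1$, $|\vartheta|\le2|\xi|/R$, and $0\le\rho-R-y\le\xi^2/R$. Therefore
\begin{equation}\label{small}
\|F^R-F^\infty\|\le b_1(1+|\xi|)|\xi|/R\qquad\text{for }|y|\le R/2,
\end{equation}
with $b_1$ independent of $R$. The trajectories $\psi_t(z)$, $z\in Z$, $t\ge0$, have
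a common bound $Y$. Choose
\[
\delta_0=\frac{c}{2C},\qquad A=\frac{2b}{\delta_0},\qquad
R\ge\max\Big\{2(Y+A),\ \frac{b_1(1+A)}{\delta_0}\Big\}.
\]
By \eqref{small}, $(\psi_t(z),0)$ is a trajectory of both $F^R$ and $F^\infty$. Thus
(O1) holds for the new triple.

Let $e_i$ be the error of follower $i$ in the new variables, and let $\nu_i$ be the
value of $F^R-F^\infty$ at its state. If $\|e_i\|\ge A$, then
$\|\nu_i\|\le2b\le\delta_0\|e_i\|$. Otherwise $|y_i|\le R/2$ and
$|\xi_i|\le\|e_i\|\le A$, and \eqref{small} again gives
$\|\nu_i\|\le\delta_0\|e_i\|$. For $e=\col(e_1,\dots,e_N)$, estimate \eqref{ISS} and
Gronwall's inequality now yield
\[
\|e(t)\|\le C\exp\big(-c(t-s)/2\big)\|e(s)\| .
\]
This is (O3) with $\delta=\infty$. Since $\bar D$ is uniformly continuous on bounded
sets, (O2) follows.
\end{Proof}

The last lemma is an explicit form of Assouad's embedding \cite{Assouad},
supplemented by a decoder. It is proved in Appendix B.

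\begin{Lemma}\label{LemSnow}
Let $J\ge5$ be an integer, $\alpha=2/J$, and $m=2qJ$. There are a map
$E:\R^q\to\R^m$, a locally Lipschitz map $E^\dagger:\R^m\to\R^q$, and
$c_1,c_2,c_3>0$ such that, for all $v,v'\in\R^q$ and $y\in\R^m$,
\begin{gather}
c_1\|v-v'\|^\alpha\le\|E(v)-E(v')\|\le c_2\|v-v'\|^\alpha,\label{snow}\\
\|E^\dagger(y)-v\|\le c_3\|y-E(v)\|^{1/\alpha}.\label{dec}
\end{gather}
\end{Lemma}

\section{Main Results}\label{MR}
We begin with the answer to Problem \ref{P1} for leaders of positive entropy.

\begin{Theorem}\label{ThmMin}
Under Assumptions \ref{AssNet} and \ref{AssSmooth}, let $\mu>0$ be arbitrary and
suppose that $h>0$. Then the minimal order of a smooth time-invariant distributed
observer is
\[
\lfloor h/\gamma\rfloor+3 .
\]
If periodic dependence on time is allowed, the minimal order of a smooth distributed
observer is $\lfloor h/\gamma\rfloor+2$. Both minima are attained with $F$ of class
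$C^\infty$ and with $\delta=\infty$ in (O3).
\end{Theorem}
\begin{Proof}
Steps 1 and 2 prove the lower bounds, and Steps 3 to 5 construct the observers. The
facts (E1)--(E3) are stated in Appendix A.

{\em Step 1: The message expands more slowly than $\gamma$.}
Let $(F,D,Z)$ be a smooth distributed observer of order $n$. The set
$Z_\infty=\bigcap_{l\ge0}\psi_{lP}(Z)$ is nonempty and compact, satisfies
$\psi_P(Z_\infty)=Z_\infty$, and carries every $\psi_P$-invariant probability
measure on $Z$. Denote the Jacobian of $\psi_t$ by $\psi_t'$, and put
\[
\rho_k=\max_{z\in Z_\infty}\|\psi'_{kP}(z)\|,\qquad
\chi=\inf_{k\ge1}\frac{\ln\rho_k}{kP}=\lim_{k\to\infty}\frac{\ln\rho_k}{kP}.
\]
The last equality holds because $\rho_k$ is submultiplicative.

Fix $l\ge0$, $k\ge1$ and $z\in Z_\infty$. Some admissible message satisfies
$\eta_0(lP)=z$. Along it, the error system linearized at $\tilde\eta=0$ has the
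matrix
\[
I_N\otimes\frac{\partial F}{\partial\eta}(t,\eta_0(t))-\mu H_{\sigma(t)}\otimes I_n .
\]
Hence the derivative at zero of the map
$\tilde\eta(lP)\mapsto\tilde\eta((l+k)P)$ is
$\Phi((l+k)P,lP)\otimes\psi'_{kP}(z)$. By (O3), its norm is at most $Ce^{-ckP}$. The
norm of a Kronecker product is the product of the norms, and
$\rho_k\ge e^{\chi kP}$. Maximizing over $z$ therefore gives
\[
\|\Phi((l+k)P,lP)\|\le Ce^{-(\chi+c)kP}.
\]
Since $\Phi$ is bounded, this estimate extends to all $t\ge s\ge0$ with a larger
constant. By \eqref{gamma},
\begin{equation}\label{chi}
\chi\le\gamma-c<\gamma .
\end{equation}

{\em Step 2: Counting exponents.}
By (O1), $D(0,\cdot)$ is a factor map from $(Z,\psi_P)$ onto $(K,\varphi_P)$. By
(E1), the supremum of the entropies of the ergodic measures of $\psi_P$ on $Z$ is at
least $Ph>0$. Take such a measure $\mathfrak m$ with entropy $h_{\mathfrak m}>0$.
Each of its $n$ Lyapunov exponents is at most $\chi P$. By (E2), applied to $\psi_P$
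and to its inverse, at least one exponent is positive and at least one is negative.
Thus $\chi>0$, $n\ge2$, and (E2) gives $h_{\mathfrak m}\le(n-1)\chi P$. With
\eqref{chi}, we obtain
\[
h\le(n-1)\chi<(n-1)\gamma ,
\]
that is, $n\ge\lfloor h/\gamma\rfloor+2$.

Now let the observer be time-invariant. The zeros of $F$ form an invariant set of
fixed points. It has $\mathfrak m$-measure zero, because $\mathfrak m$ is ergodic
and $h_{\mathfrak m}>0$. For almost every $z$, the sequence
$\psi'_{kP}(z)F(z)=F(\psi_{kP}(z))$ is bounded and, by Poincar\'e recurrence, does
not tend to zero. So one further exponent equals zero. Hence $n\ge3$ and
$h\le(n-2)\chi<(n-2)\gamma$, that is, $n\ge\lfloor h/\gamma\rfloor+3$.

{\em Step 3: The set of messages.}
Let $m=\lfloor h/\gamma\rfloor+1$, so that $h<m\gamma$. By (E3), there are a
two-sided subshift $(\Sigma,\varsigma)$ of entropy $h$ and a continuous surjection
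$\Pi:\Sigma\to K$ with $\Pi\circ\varsigma=\varphi_1\circ\Pi$. For a positive integer
$P$, let $W_P$ be the number of words of length $P$ in $\Sigma$, and put
$M=\lceil W_P^{1/m}\rceil$ and $B=4M$. Since $P^{-1}\ln B\to h/m<\gamma$, we can fix
$P$ with
\begin{equation}\label{budget}
9^mB<e^{\gamma P}.
\end{equation}
Label the words of length $P$ injectively by elements of $\{0,\dots,M-1\}^m$. For
$a\in\Sigma$ and $k\in\mathbb Z$, let $(a_{k,1},\dots,a_{k,m})$ be the label of the
word in positions $kP,\dots,kP+P-1$. Define
$z(a)=(x_1,\dots,x_m,y)\in\R^{m+1}$ by
\begin{equation}\label{digits}
x_l=\sum_{k\ge0}a_{k,l}B^{-k},\qquad
y=\sum_{k\ge1}\sum_{l=1}^ma_{-k,l}B^{-(km-l)} .
\end{equation}
Thus the $x_l$ store the future of $a$, and $y$ stores its past. Each coordinate is
a base-$B$ expansion with digits below $M$. It equals its leading digit plus a
remainder in $[0,\frac14]$, since $(M-1)/(B-1)\le\frac14$. In particular, the digits
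can be read off one by one. So $a\mapsto z(a)$ is continuous and injective, and
$Z=z(\Sigma)$ is compact.

{\em Step 4: The vector field.}
Choose bounded $C^\infty$ functions $Q$ and $\sat$ on $\R$ with $0\le Q'\le2$ and
$0\le\sat'\le1$, such that $Q=k$ on $[k,k+\frac14]$ for $k=0,\dots,M-1$, and
$\sat(x)=x$ on $[0,M]$. Divide $[0,P]$ into $3m+1$ consecutive intervals. Let
$\kappa(t)\ge0$ be $C^\infty$ and $P$-periodic, vanish near the endpoints of these
intervals, and have integral one over each of them. For $l=1,\dots,m$ in turn, use
three intervals for the fields
\[
\text{(a) }\dot y=-\kappa(t)(\ln B)\,\sat(y),\qquad
\text{(b) }\dot y=\kappa(t)Q(x_l),\qquad
\text{(c) }\dot x_l=-\kappa(t)Q(y).
\]
Use the last interval for
\[
\text{(d) }\dot x_l=\kappa(t)(\ln B)\,\sat(x_l),\quad l=1,\dots,m.
\]
In each interval, the coordinates not listed are constant. The resulting periodic
field $F$ is $C^\infty$, bounded, and globally Lipschitz in $(t,\eta)$.

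Start from $z(a)$. Stage (a) divides $y$ by $B$, which puts it in $[0,\frac14]$.
Stage (b) adds $Q(x_l)=a_{0,l}$ to $y$. Stage (c) subtracts $Q(y)=a_{0,l}$ from
$x_l$, which puts $x_l$ in $[0,\frac14]$. Stage (d) multiplies every $x_l$ by $B$.
All coordinates stay in $[0,M]$, so the saturation is inactive. Comparing with
\eqref{digits}, we find
\begin{equation}\label{shift}
\psi_P(z(a))=z(\varsigma^Pa).
\end{equation}

In stage (a), inequality \eqref{dom} holds with $G=0$, because $\sat$ is
nondecreasing. In stages (b) and (c), it holds with a matrix $G$ whose only nonzero
entry is an off-diagonal entry $2\kappa(t)$. The transition matrix over such a stage
has norm at most $3$. In stage (d), it holds with
$G=\kappa(t)(\ln B)\,\mathrm{diag}(I_m,0)$, and the transition matrix has norm $B$.
Thus $\|\Gamma(P,0)\|\le9^mB$, and $F$ is dominated by \eqref{budget}.

{\em Step 5: The output map.}
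The map $(t,a)\mapsto(t\bmod P,\psi_t(z(a)))$ sends the compact space
$[0,P]\times\Sigma$ continuously onto a compact subset of
$(\R/P\mathbb Z)\times\R^{m+1}$, so it is a quotient map. Since $\psi_t$ and
$z(\cdot)$ are injective, \eqref{shift} shows that it identifies only $(P,a)$ with
$(0,\varsigma^Pa)$. The function $\varphi_t(\Pi(a))$ takes equal values at these
points. Therefore
\[
D(t,\psi_t(z(a)))=\varphi_t(\Pi(a))
\]
defines a continuous function on that compact subset. Extend it to the whole space
by Tietze's theorem. Then (O1) holds. Lemma \ref{LemDom} gives (O3) with
$\delta=\infty$, and (O2) follows from the uniform continuity of $D$ on compact
sets. This is a periodic observer of order $m+1=\lfloor h/\gamma\rfloor+2$. Lemma
\ref{LemClock} turns it into a time-invariant observer of order
$\lfloor h/\gamma\rfloor+3$.
\end{Proof}

\begin{Remark}
The formula has a simple reading. An expanding coordinate can carry any entropy rate
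below $\gamma$, so $\lfloor h/\gamma\rfloor+1$ such coordinates are needed. One more
coordinate must contract, and in the time-invariant case one more keeps the time.
For the copy observer, Step 1 is the classical threshold $\chi<\gamma$
\cite{PC,LAJ}.
\end{Remark}

\begin{Remark}\label{RemLimit}
Theorem \ref{ThmMin} describes a fundamental limit rather than a practical design.
The initial message encodes the whole trajectory of the leader, and in general it
cannot be chosen continuously in $v(0)$. Also, $\tilde\eta$ converges exponentially,
but $D$ is only continuous, so no rate is claimed for $\hat v_i-v$. The next theorem
removes both drawbacks with a larger order and a Lipschitz vector field.
\end{Remark}

\begin{Theorem}\label{ThmRob}
Under Assumptions \ref{AssNet} and \ref{AssLip}, let $\mu>0$ and $\lambda>0$ be
arbitrary, and let $J\ge5$ be an integer with $J>2(L+\lambda)/\gamma$.
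\begin{enumerate}
\item There is a periodic distributed observer of order $4qJ$, with $F$ globally
Lipschitz in $\eta$ and $D$ locally Lipschitz. Its message is
$\eta_0(t)=T(t,v(t))$, where $T$ is periodic in $t$ and H\"older continuous in $v$
with exponent $2/J$. Suppose that follower $i$ uses $T(t,v(t)+\epsilon_i(t))$ in
place of $\eta_0(t)$, where $\epsilon_i$ is piecewise continuous and
$\|\epsilon_i(t)\|\le\bar\epsilon$. Then
\begin{equation}\label{rate}
\|\hat v_i(t)-v(t)\|\le C\big(e^{-\lambda t}\|\tilde\eta(0)\|^{J/2}+\bar\epsilon\big),
\quad t\ge0,
\end{equation}
with $C$ independent of the initial states and of $\bar\epsilon\ge0$.
\item If $K$ is compact, there is also a time-invariant distributed observer of
order $4qJ+1$ for which $\hat v_i-v\to0$ exponentially, at some positive rate.
\end{enumerate}
\end{Theorem}
\begin{Proof}
Take $\alpha$, $m$, $E$ and $E^\dagger$ from Lemma \ref{LemSnow}. For $\Delta>0$,
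define a map $U$ on $E(\R^q)$ by
\[
U(E(v))=E(\varphi_\Delta(v))-E(\varphi_{-\Delta}(v)).
\]
The maps $\varphi_{\pm\Delta}$ have Lipschitz constant $e^{L\Delta}$. By
\eqref{snow}, $U$ has Lipschitz constant $\Lambda=2(c_2/c_1)e^{\alpha L\Delta}$.
Extend each component to $\R^m$, with the same constant, by
$U_l(y)=\inf_v\{U_l(E(v))+\Lambda\|y-E(v)\|\}$. Since $\alpha(L+\lambda)<\gamma$ and
$\Delta^{-1}\ln(1+m\Lambda)\to\alpha L$ as $\Delta\to\infty$, we can fix $\Delta$
with
\begin{equation}\label{Delta}
\Delta^{-1}\ln(1+m\Lambda)+\alpha\lambda<\gamma .
\end{equation}
Let $P=2\Delta$. Let $\kappa\ge0$ be a $P$-periodic $C^\infty$ function whose
restriction to $[0,P]$ is supported in $(\Delta/3,2\Delta/3)$ and has integral one.
For $\eta=\col(\eta^0,\eta^1)\in\R^{2m}$, define
\begin{equation}\label{leap}
\begin{split}
F(t,\eta)&=\col\big(\kappa(t-\Delta)U(\eta^1),\ \kappa(t)U(\eta^0)\big),\\
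Z&=\big\{\col\big(E(v),E(\varphi_{-\Delta}(v))\big):v\in K\big\}.
\end{split}
\end{equation}
At each instant, one block is constant and drives the other, as $S$ drives $v$ in
the adaptive distributed observer. Here the two blocks exchange these roles.

Write $[k]=k\bmod2$ and $v(t)=\varphi_t(v(0))$ for all $t\in\R$. During
$[k\Delta,(k+1)\Delta]$, block $[k]$ of the message is constant, and block $[k+1]$
increases by $U(\eta_0^{[k]})$. By induction on $k$, the former equals
$E(v(k\Delta))$, and the latter equals
\[
(1-\varrho)E(v((k-1)\Delta))+\varrho E(v((k+1)\Delta)),\qquad
\varrho=\int_0^{t-k\Delta}\kappa(\tau)\,d\tau .
\]
Substituting $v(l\Delta)=\varphi_{l\Delta-t}(v(t))$ gives $\eta_0(t)=T(t,v(t))$,
where $T$ is defined on $\R\times\R^q$, is $P$-periodic in $t$, and satisfies
\begin{equation}\label{holder}
\|T(t,v)-T(t,v')\|\le c_4\|v-v'\|^\alpha
\end{equation}
for some $c_4$. The same formulas show that, for $t\ge0$,
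\begin{equation}\label{hold}
\eta_0^{[k]}(t)=E(v(k\Delta))\quad\text{whenever}\quad
-\tfrac13\le t/\Delta-k\le\tfrac43 .
\end{equation}
Choose a $C^\infty$ function $\varpi\ge0$ supported in $[-\frac13,\frac43]$ with
$\sum_{k\in\mathbb Z}\varpi(\cdot-k)=1$, and let
\[
D(t,\eta)=\sum_{k\in\mathbb Z}\varpi(t/\Delta-k)\,
\varphi_{t-k\Delta}\big(E^\dagger(\eta^{[k]})\big).
\]
This map is $P$-periodic and locally Lipschitz. By \eqref{dec} and \eqref{hold},
\begin{equation}\label{Derr}
\|D(t,\eta)-v(t)\|\le c_3e^{4L\Delta/3}\|\eta-\eta_0(t)\|^{1/\alpha}
\quad\text{for all }\eta .
\end{equation}
Together with $\eta_0(P)=\col(E(v(2\Delta)),E(v(\Delta)))\in Z$, this proves (O1).

Inequality \eqref{dom} holds with
\[
G(t)=\Lambda\begin{bmatrix}0&\kappa(t-\Delta)\\ \kappa(t)&0\end{bmatrix}
\otimes\mathbf 1_m\mathbf 1_m^T .
\]
The functions $\kappa(t)$ and $\kappa(t-\Delta)$ have disjoint supports. So
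$\Gamma(P,0)$ is a product of two block triangular matrices, each with identity
diagonal blocks and one off-diagonal block $\Lambda\mathbf 1_m\mathbf 1_m^T$. Hence
$\|\Gamma(P,0)\|\le(1+m\Lambda)^2$. By \eqref{Delta}, $F$ is dominated and Lemma
\ref{LemDom} applies with $c=\alpha\lambda$. This gives (O3), and \eqref{Derr} gives
(O2).

The measurement errors enter as
$\nu_i=\mu\bar a_{i0}(t)(T(t,v+\epsilon_i)-T(t,v))$. By \eqref{ISS} and
\eqref{holder},
\[
\|\tilde\eta(t)\|\le C_3\big(e^{-\alpha\lambda t}\|\tilde\eta(0)\|
+\bar\epsilon^{\,\alpha}\big)
\]
for some $C_3$. Raising this to the power $1/\alpha=J/2$ and using \eqref{Derr}
proves \eqref{rate}.

If $K$ is compact, truncate each component of $U$ at a level exceeding its maximum
modulus on $E(K)$. This changes neither the messages nor the bound $\Lambda$, and it
makes $F$ bounded and globally Lipschitz in $(t,\eta)$. Lemma \ref{LemClock} then
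gives a time-invariant observer with a locally Lipschitz output map. Its states are
bounded and $\tilde\eta\to0$ exponentially, so $\hat v_i-v\to0$ exponentially.
\end{Proof}

\begin{Remark}
The rate $\lambda$ in \eqref{rate} may exceed $\gamma$, although the constant $C$ can
be very large. In both theorems, the periodic design needs no information about the
network beyond a positive lower bound on $\gamma$, which then replaces $\gamma$ in
the order. The time-invariant design also uses the constant $C_2$ from the proof of
Lemma \ref{LemDom}, through the choice of $R$.
\end{Remark}

We now turn to Problem \ref{P2}. Write $\hat v_i=\col(\hat x_i,\hat w_i)$, and let
$g_x$ consist of the first $r$ components of $g$. Choose $b=\col(b_1,\dots,b_r)$ with
$b_r=1$ such that $\sum_{l=1}^rb_l\,\xi^{l-1}$ is a Hurwitz polynomial in $\xi$. The
control law consists of \eqref{obs} and
\begin{equation}\label{control}
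\begin{split}
\dot p_i&=b^Tg_x(\hat v_i)+b^T\hat x_i-p_i,\qquad s_i=b^Tx_i-p_i,\qquad
\dot{\hat\theta}_i=f_is_i,\\
u_i&=-f_i^T\hat\theta_i-d_i(\hat w_i)-\big(k_i(t)+\|f_i\|^2\big)s_i
-\sum_{l=1}^{r-1}b_lx_{(l+1)i}+\dot p_i ,
\end{split}
\end{equation}
where $f_i=f_i(x_i,t)$. This is the certainty equivalence law of \cite{LH} with two
changes. The filter $p_i$ avoids differentiating $\hat v_i$, and the damping term
$\|f_i\|^2s_i$ allows $f_i$ to be unbounded along the trajectory.

\begin{Theorem}\label{ThmCons}
Under Assumption \ref{AssNet}, for every $\mu>0$, the control law \eqref{obs},
\eqref{control} solves Problem \ref{P2} in each of the following cases.
\begin{enumerate}
\item Assumption \ref{AssLip} holds, $K$ is compact, either observer of Theorem
\ref{ThmRob} is used, and $k_i=1$.
\item Assumption \ref{AssLip} holds, $\|\nabla d_i(w)\|\le a_0(1+\|w\|)^{p_0}$ for
some $a_0,p_0\ge0$ and all $i$, the periodic observer of Theorem \ref{ThmRob} is used
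with $\lambda>p_0L$, and $k_i=1$.
\item $K$ is compact, any distributed observer is used, for instance a minimal one
from Theorem \ref{ThmMin}, and $k_i(t)=(1+t)^2$.
\end{enumerate}
\end{Theorem}
\begin{Proof}
Let $\tilde d_i=d_i(w)-d_i(\hat w_i)$. We claim that $\tilde d_i^2/k_i$ is
integrable on $[0,\infty)$. In case 1, $w$ and $\hat w_i$ are bounded and their
difference decays exponentially, so $\tilde d_i$ decays exponentially. In case 2,
$\|v(t)\|=O(e^{Lt})$, and \eqref{rate} gives $\tilde d_i=O(e^{(p_0L-\lambda)t})$. In
case 3, $\tilde d_i$ is bounded. This proves the claim.

With $\tilde\theta_i=\hat\theta_i-\theta_i$, the closed loop satisfies
\begin{equation}\label{sdot}
\dot s_i=-f_i^T\tilde\theta_i-(k_i+\|f_i\|^2)s_i+\tilde d_i .
\end{equation}
Hence $V_i=\frac12(s_i^2+\|\tilde\theta_i\|^2)$ satisfies
\begin{equation}\label{Vdot}
\dot V_i\le-\Big(\frac{k_i}{2}+\|f_i\|^2\Big)s_i^2+\frac{\tilde d_i^2}{2k_i}.
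\end{equation}
So $s_i$ and $\tilde\theta_i$ are bounded on the maximal interval of existence. The
signals $\eta_i$ and $p_i$ exist for all $t\ge0$, and $b^Tx_i=s_i+p_i$ is a linear
equation for $x_{1i}$ and its derivatives. Thus $x_i$ cannot escape in finite time,
and the solution exists for all $t\ge0$.

By \eqref{Vdot}, $s_i$ and $\|f_i\|s_i$ are square integrable. By \eqref{sdot},
\[
\frac{d}{dt}s_i^2\le\phi_i:=2\|\tilde\theta_i\|\,\|f_i\|\,|s_i|+\tilde d_i^2/k_i .
\]
Integrating from $\tau$ to $t$ and averaging over $\tau\in[t-1,t]$ gives
$s_i^2(t)\le\int_{t-1}^t(s_i^2+\phi_i)\,d\tau$. The integrand is a sum of integrable
and square integrable functions, so $s_i(t)\to0$.

The error $\tilde p_i=p_i-b^Tx_0$ satisfies
\[
\dot{\tilde p}_i=-\tilde p_i+b^T\big(g_x(\hat v_i)-g_x(v)\big)+b^T(\hat x_i-x_0).
\]
The input of this stable filter tends to zero in all three cases, so
$\tilde p_i\to0$. Consequently $b^T(x_i-x_0)=s_i+\tilde p_i\to0$. The entries of
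$x_i-x_0$ are the successive derivatives of $x_{1i}-x_{10}$, and $b$ defines a
Hurwitz polynomial. Therefore $x_i-x_0\to0$.
\end{Proof}

\begin{Remark}
By Remark \ref{RemLip}, case 1 covers every locally Lipschitz leader that stays in a
known compact set, whereas the leader in \cite{LH} is linear and neutrally stable.
In return, \cite{LH} needs neither such a set nor a bound on $\gamma$. Case 2 has no
instability threshold and allows directed graphs, in contrast with \cite{CLH}, but
the observer of \cite{CLH} needs only an output of the leader. In case 3, the local
gain $k_i(t)$ is unbounded, while the coupling gain $\mu$ stays fixed.
\end{Remark}

\section{An Example}\label{Example}
Let $N=2$, with unit weights. On $[2k,2k+1)$ the only edge goes from the leader to
follower $1$. On $[2k+1,2k+2)$ the two followers hear each other, and the leader is
not heard. Assumption \ref{AssNet} holds. With $a=e^{-\mu}$,
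\[
\Phi(2,0)=\frac12\begin{bmatrix}1+a^2&1-a^2\\1-a^2&1+a^2\end{bmatrix}
\begin{bmatrix}a&0\\0&1\end{bmatrix}.
\]
By periodicity, $e^{-2\gamma}$ is the spectral radius of this nonnegative matrix. It
is at least the $(2,2)$ entry, which exceeds $\frac12$. Hence
\[
\gamma<\tfrac12\ln2\approx0.347\qquad\text{for every }\mu>0 .
\]
For $\mu=\ln2$, the spectral radius is $(15+\sqrt{97})/32$, and
$\gamma\approx0.1265$.

First, let the leader be the unit-time suspension of the torus map with matrix
$\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, smoothly embedded in a
Euclidean space. Its entropy and its largest Lyapunov exponent both equal
$\ln\frac{3+\sqrt5}{2}\approx0.9624$. By \eqref{chi}, the copy observer violates (O3)
for every $\mu$. For $\mu=\ln2$, we have $h/\gamma\approx7.61$. Theorem \ref{ThmMin}
shows that a smooth time-invariant distributed observer of order $10$ exists, and
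that none of smaller order does.

Next, let the leader be $\dot v=v$ on $\R$. The error of the copy observer has the
transition matrix $e^t\Phi(t,0)$, which is unbounded for every $\mu$. For
$\mu=\ln2$, Theorem \ref{ThmRob} with $\lambda=1$ and $J=32$ gives an observer of
order $128$ whose estimation error is $O(e^{-t})$.

Finally, let the followers be the uncertain van der Pol oscillators of \cite{LH},
with arbitrary $C^1$ maps $d_i$, and let the leader be the Lorenz system
\[
\dot\xi_1=10(\xi_2-\xi_1),\quad \dot\xi_2=28\xi_1-\xi_2-\xi_1\xi_3,\quad
\dot\xi_3=\xi_1\xi_2-\tfrac83\xi_3,
\]
with $x_0=\col(\xi_1,10(\xi_2-\xi_1))$ and $w=\xi_3$. Let $K$ be a forward invariant
ellipsoid containing the origin. The linearization at the origin has the eigenvalue
$(\sqrt{1201}-11)/2\approx11.8$, so the copy observer again violates (O3) for every
$\mu$. By Remark \ref{RemLip} and case 1 of Theorem \ref{ThmCons}, consensus is
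nevertheless achieved for every $\mu>0$, with constant gains and a time-invariant
observer of sufficiently high order.

\section{Conclusion}\label{Conclusion}
We have shown that the threshold relating the instability of the leader to the
consensus rate of a jointly connected network is not inherent in diffusive coupling.
For a $C^\infty$ leader with entropy $h>0$ on a compact invariant set, smooth
time-invariant distributed observers always exist, and their minimal order is
$\lfloor h/\gamma\rfloor+3$. For globally Lipschitz leaders, a larger periodic
observer provides a prescribed convergence rate and robustness to measurement
errors. It remains open whether these two properties can be obtained with an order
close to $h/\gamma$.

\appendix
\subsection{Entropy}
All logarithms are natural. A factor map between two dynamical systems is a
continuous surjection that intertwines them. A two-sided subshift is a closed
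shift-invariant set of bi-infinite sequences over a finite alphabet. We use the
following known results.
\begin{itemize}
\item[(E1)] For a continuous map of a compact metric space, the topological entropy
is the supremum of the entropies of the ergodic invariant probability measures, and
it does not increase under factor maps. For a flow, the entropy of $\varphi_P$ is $P$
times that of $\varphi_1$. The entropy of a subshift is $\lim P^{-1}\ln W_P$, where
$W_P$ counts its words of length $P$. An invertible map and its inverse have the same
entropy with respect to any invariant measure. See \cite{KH}.
\item[(E2)] For a $C^1$ map of a compact manifold, the entropy of an ergodic measure
is at most the sum of its positive Lyapunov exponents, counted with multiplicity
\cite{Ruelle}.
\item[(E3)] A $C^\infty$ diffeomorphism of a compact manifold is asymptotically
$h$-expansive \cite{Buzzi}, and this property passes to compact invariant subsets.
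Every asymptotically $h$-expansive homeomorphism of a compact metric space is a
factor of a two-sided subshift with the same topological entropy \cite{BFF}.
\end{itemize}
To apply (E2) and (E3) in Euclidean space, we cut the vector field off smoothly
outside a ball containing all the relevant trajectories, and regard it as a field on
a large torus.

\subsection{Proof of Lemma \ref{LemSnow}}
\begin{Proof}
It suffices to treat $q=1$ and to apply the resulting maps to each coordinate. Define
$E:\R\to\mathbb C^J$ by
\[
E_l(v)=\sum_{k\in l+J\mathbb Z}2^{-\alpha k}\big(e^{\jmath2^kv}-1\big),
\qquad l=1,\dots,J .
\]
Let $d=|v-v'|>0$. The $k$th term of $E(v)-E(v')$ has modulus
\[
2^{-\alpha k}\,|e^{\jmath2^kd}-1|\le2^{-\alpha k}\min\{2,2^kd\}.
\]
Since $0<\alpha<1$, summing two geometric series proves convergence and the upper
bound in \eqref{snow}.

For the lower bound, choose $k$ with $2\pi/3\le2^kd<4\pi/3$. The $k$th term has
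modulus at least $\sqrt3\cdot2^{-\alpha k}$. Because $2^{\alpha J}=4$ and
$2^{(1-\alpha)J}\ge8$, the other terms in the same coordinate contribute at most
\[
2^{-\alpha k}\sum_{l\ge1}\Big(2\cdot4^{-l}+\frac{4\pi}{3}\,8^{-l}\Big)
=2^{-\alpha k}\Big(\frac23+\frac{4\pi}{21}\Big)<1.3\cdot2^{-\alpha k}.
\]
Hence $\|E(v)-E(v')\|\ge0.4\cdot2^{-\alpha k}\ge0.4\,(3d/(4\pi))^\alpha$.

Let $p=1/\alpha$ and $c_3=(2/c_1)^p$, and define
\[
E^\dagger(y)=\inf_{v'\in\R}\big\{v'+c_3\|y-E(v')\|^p\big\}.
\]
Taking $v'=v$ gives $E^\dagger(y)\le v+c_3\|y-E(v)\|^p$. By \eqref{snow}, the
triangle inequality and convexity,
\[
|v-v'|\le\frac{c_3}{2}\big(\|y-E(v)\|^p+\|y-E(v')\|^p\big).
\]
Therefore
\[
v'+c_3\|y-E(v')\|^p\ge v-\frac{c_3}{2}\|y-E(v)\|^p+\frac{c_3}{2}\|y-E(v')\|^p ,
\]
which completes the proof of \eqref{dec}. With $v=0$, the last inequality also shows
that, for $y$ in a bounded set, the infimum can be restricted to a fixed bounded set
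of $v'$. On such sets, $E^\dagger$ is an infimum of functions with a common Lipschitz
constant. Thus $E^\dagger$ is locally Lipschitz.
\end{Proof}

\end{document}
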